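# A Fixed Double Well Is Enough: Optimal Ising Solvers Without Cooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Most analog Ising solvers change their energy landscape during a run. The Difference-of-Convex Hamiltonian (DOCH) solver does not. It iterates $x\mapsto\varphi((J+\alpha I)x)$ for one monotone scalar function $\varphi$, and so descends a fixed Hamiltonian. Its iterates converge, but it has no guarantee for the spins obtained by rounding them.

We replace its quartic attractor by a designed double well and prove that the iteration becomes universal. On every coupling matrix with bounded norm, small entries and non-negligible rows, it reproduces any prescribed deterministic first-order method, whatever schedule and memory that method uses.

Combined with known results on message passing, this shows that descent on a fixed landscape finds a $(1-\varepsilon)$-optimal state of the Sherrington–Kirkpatrick model. The attractor and the iteration count do not depend on the number of spins, and the guarantee holds for all later iterates. If each spin is replaced by a linked pair, the iteration also comes within $\varepsilon$ of the Goemans–Williamson ratio on every weighted graph, in polylogarithmically many steps.

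## 1 Introduction

Many combinatorial problems amount to minimizing an Ising energy

$$\mathcal E(s)=-\tfrac12 s^\top Js,\qquad s\in\{-1,1\}^n. \tag{1}$$

Scalable heuristics for (1) usually follow a schedule. Simulated annealing lowers a temperature (Kirkpatrick et al., 1983). Coherent Ising machines and simulated bifurcation raise a gain (Goto et al., 2021). Physics analyses of soft-spin machines explain their performance through the changing landscape (Yamamura et al., 2024; Zhou et al., 2026).

Two benchmarks have sharp guarantees. The first is the Sherrington–Kirkpatrick (SK) model. The message-passing algorithm of Montanari (2019) approaches its ground-state energy under a hypothesis on the Parisi measure, recently established by Lopatto (2026). Other such algorithms are due to El Alaoui et al. (2021), Jekel et al. (2024) and Herman et al. (2026). All follow a schedule derived from the Parisi equation, and use memory or fresh randomness.

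The second is MAX-CUT. Semidefinite programming gives the ratio $\alpha_{\rm GW}\approx0.878$ (Goemans & Williamson, 1995), which is optimal under the Unique Games Conjecture (Khot et al., 2007). Oscillator machines have been related to low-rank versions of this relaxation (Erementchouk et al., 2022).

The DOCH solver (Anonymous, 2027; see also Banerjee et al., 2025) has no schedule. It adds a quartic attractor to (1), applies the difference-of-convex algorithm (DCA), and takes signs. Its authors prove convergence and leave the quality of the rounded output to experiment. This raises a basic question: how much solution quality must such a solver give up?

There are three reasons to expect a loss. The update does not know the time. Each site stores one number, which it must also broadcast. Finally, the nonlinearity is increasing, so a site cannot negate what it hears. We show that all three obstacles can be overcome.

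1. **Universality.** With a suitable double well, DOCH reproduces any deterministic first-order method on all diffuse matrices (Theorem 4.4). The instance is unchanged and need not be random.
2. **The Parisi energy.** For each $\varepsilon$, one double well takes DOCH to a $(1-\varepsilon)$-optimal SK state in $O_\varepsilon(1)$ iterations, and the rounded iterates stay that good (Theorem 5.1).
3. **The Goemans–Williamson ratio.** With two variables per spin, DOCH efficiently simulates randomized message passing on arbitrary couplings (Theorem 4.5). This gives the ratio $\alpha_{\rm GW}-\varepsilon$ in nearly linear time (Theorem 5.2).

To our knowledge, neither benchmark had been reached by deterministic descent on a fixed sum of the Ising energy and a single-site potential. The results are existence theorems with very large constants.

**Table 1: Solvers and guarantees for their discrete output.**

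| Solver | Schedule | State per spin | Guarantee |
|---|---|---|---|
| Incremental message passing | yes | several scalars | $1-\varepsilon$ on SK |
| Semidefinite relaxation | no | a vector | $\alpha_{\rm GW}$ |
| DOCH, quartic attractor | no | one scalar | empirical |
| DOCH, Theorem 5.1 | no | one scalar | $1-\varepsilon$ on SK |
| DOCH, Theorem 5.2 | no | two scalars | $\alpha_{\rm GW}-\varepsilon$ |

Celentano et al. (2020) reduced general first-order methods to message passing. Theorem 4.4 goes the other way, reducing them to a memoryless descent. Symmetric Hopfield networks are computationally universal when their *couplings* are designed (Šíma & Orponen, 2003), whereas here the couplings are the input. We borrow two classical devices: storing data in the digits of a real number (Siegelmann & Sontag, 1995), and carrying a signal together with its negation, as in monotone circuits (Goldschlager, 1977).

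## 2 Continuous Relaxation

Throughout, $J$ is symmetric, $\|J\|$ is its operator norm, and

$$A=J+\alpha I,\qquad \alpha\ge\|J\|+1.$$

Thus $I\preceq A\preceq2\alpha I$. We write $\|x\|_n^2=\frac1n\sum_ix_i^2$ and $\operatorname{sign}(0)=1$, and $\operatorname{clip}_\lambda$ is the projection onto $[-\lambda,\lambda]$. Scalar functions act on vectors componentwise.

A *response* is a continuous, nondecreasing, piecewise linear map $\varphi$ from $\mathbb R$ onto $[-\lambda,\lambda]$. We require that it has finitely many pieces, vanishes at $0$, and is strictly increasing wherever $|\varphi|<\lambda$. On the box $[-\lambda,\lambda]^n$ put

$$f(x)=\sum_i\int_0^{x_i}\varphi^{-1}(t)\,dt,\qquad \mathcal A(x)=f(x)-\frac\alpha2\|x\|_2^2,$$

and set $f=+\infty$ outside the box. The Hamiltonian is the difference of convex functions

$$\mathcal H=\mathcal A+\mathcal E=f-g,\qquad g(x)=\tfrac12x^\top Ax. \tag{2}$$

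The attractor $\mathcal A$ is a *double well* if its single-site term strictly decreases as $x_i$ moves away from $0$ in either direction. Its local minimizers are then exactly the vertices $\{-\lambda,\lambda\}^n$. We do not require it to be even.

## 3 First-Order Algorithms

### 3.1 DOCH Algorithm

DCA minimizes $f(x)-\langle Ax^{(k)},x\rangle$ at each step. For (2) this gives

$$x^{(k+1)}=\varphi(Ax^{(k)}), \tag{3}$$

with output $\operatorname{sign}(x^{(k)})$. This is also proximal gradient descent on $\mathcal H$ with the constant step $1/\alpha$. The original solver takes $\varphi$ to be a cube root. Its convergence guarantee carries over.

**Proposition 3.1.** *From any point of the box, the values $\mathcal H(x^{(k)})$ are nonincreasing and $x^{(k)}$ converges to a critical point of $\mathcal H$.*

### 3.2 Algorithms with Schedules and Memory

A *first-order method* consists of Lipschitz functions $G_t:\mathbb R^{t-1}\to[-1,1]$ for $1\le t\le T+1$, with $G_1\equiv1$. It computes

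$$h^t=J\,G_t(h^1,\dots,h^{t-1})\quad(t\le T),\qquad z=G_{T+1}(h^1,\dots,h^T).$$

The maps may depend on the time and on a site's entire history. This allows annealing schedules, momentum and Onsager corrections.

For worst-case instances we use a randomized digital model, which we call a *message-passing algorithm*. Each site holds a private string of random bits. In round $t\le T$, site $i$ computes a dyadic number $m_i\in[-1,1]$ from this string and its earlier readings, by a rule common to all sites. It then reads

$$\lfloor2^p(Jm)_i+\theta_{it}\rfloor,$$

where the $\theta_{it}$ are independent and uniform on $[0,1)$. After the last round it outputs a spin $s_i$. The *size* of the algorithm is a common bound on $T$, $p$, and the number of random bits and bit operations per site.

## 4 Universality Analysis

We treat the three obstacles in turn. Proofs are in Appendices A–C.

The first step uses the amplitude of the iterate as a clock. A *schedule* is a list of nondecreasing, piecewise linear, $L$-Lipschitz maps $\psi_0,\dots,\psi_{K-1}:\mathbb R\to[-1,1]$ that vanish at $0$, where $L\ge1$. It defines the time-dependent iteration

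$$u^{(k+1)}=\psi_k(Au^{(k)}). \tag{4}$$

Let $\kappa(y)$ equal $y/(1+|y|)$ at the integers and be linear between them. For $0<\ell<1$ and $R\ge\max(K,4)$, set

$$\tilde\psi_k=(1-\ell)\psi_k+\ell\kappa,\qquad r_0=1,\qquad r_{k+1}=R^{K+1-k}r_k,\qquad\lambda=\sqrt R\,r_K,$$

$$\varphi(y)=\operatorname{clip}_\lambda\Big(Ry+\sum_{k<K}r_{k+1}\,\tilde\psi_k(y/r_k)\Big). \tag{5}$$

**Proposition 4.1.** *Run (3) with the response (5) from $x^{(0)}=u^{(0)}\in[-1,1]^n$.*

1. *The attractor is a double well, and $\varphi(y)=\lambda\operatorname{sign}(y)$ for $|y|\ge\lambda/R$.*
2. *$\|x^{(K)}/r_K-u^{(K)}\|_n\le2(4\alpha L)^K(\ell+K/R)$.*
3. *Let $u^{(0)}$ be uniform, $0<\eta<1$, and $R\ge R_0(\eta,\ell,\alpha,K,L)$. With probability at least $1-\eta^n$,*
$$\mathcal E(\operatorname{sign}x^{(k)})\le\mathcal E(\operatorname{sign}x^{(K+1)})+\eta n\quad\text{for all }k>K.$$

Next we store each site's history in its rank among the other sites. A monotone map can then broadcast only increasing functions of the rank. We must therefore re-sort the sites, using only broadcasts that the current ranking permits.

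Let $\Omega=\{-M,\dots,M\}^T$ be a set of words $a=(a^1,\dots,a^T)$. Let $\hat G_t:\Omega\to\mathbb R$ depend only on the first $t-1$ letters. An *ordering* is a partition of $\Omega$ into a list of classes. There are two moves.

- A *merge* unites two consecutive classes.
- A *split* $(t,\sigma)$, with $\sigma=\pm1$, is allowed when $\sigma\hat G_t$ is constant on each class and nondecreasing along the list. It replaces each class by its nonempty subclasses of constant $a^t$, listed by increasing $\sigma a^t$.

**Proposition 4.2.** *Every ordering can be reached from the one-class ordering in finitely many moves.*

A split with $\sigma=-1$ requires a broadcast of $-\hat G_t$, but the maps $\psi_k$ never reverse a sign. Sites must be pushed across zero by the couplings themselves. We use the fields generated by a few sites with large initial values.

Call $J$ *$(c_0,\tau)$-diffuse* if

$$\|J\|\le1,\qquad\max_{i,j}|J_{ij}|\le\tau,\qquad\min_i\sum_jJ_{ij}^2\ge c_0.$$

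Examples include large SK matrices after rescaling (with high probability) and large normalized symmetric Hadamard matrices.

**Proposition 4.3.** *For $c_0,\delta\in(0,1)$ there are $\delta\ge p_1>\dots>p_q>0$ and $c,\tau\in(0,1)$ with the following property. Let $J$ be $(c_0,\tau)$-diffuse, let $u$ be uniform on $[-1,1]^n$, and put*

$$P_j=\{i:u_i>1-2p_j\},\qquad W^j=J\mathbf 1_{P_j}.$$

*Call site $i$ responsive if $W^1_i,\dots,W^q_i$ all have modulus at least $2c$ and include both signs. Then the expected fraction of unresponsive sites is at most $\delta$.*

Together these give the main theorem.

**Theorem 4.4.** *Fix a first-order method and $c_0,\varepsilon\in(0,1)$. There are constants $\alpha,\lambda,K,r,\tau$ and a random double well, depending only on these data, such that the following holds for every $n$ and every $(c_0,\tau)$-diffuse $J$. Start (3) uniformly in $[-1,1]^n$, and let $z$ be the output of the method. Then*

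$$\mathbb E\,\|x^{(K)}/r-z\|_n^2\le\varepsilon. \tag{6}$$

*Moreover, for each realization of the well, with probability at least $1-\varepsilon^n$, all $k>K$ satisfy*

$$\frac{\mathcal E(\operatorname{sign}x^{(k)})}n\le\frac{\mathcal E(z)}n+\Big(1-\|z\|_n^2+8\|x^{(K)}/r-z\|_n\Big)^{1/2}+\varepsilon. \tag{7}$$

The randomness of the well consists of $T$ uniform numbers, drawn once and shared by all sites. Some lower bound on the rows is necessary, because no sign ever changes when $J=0$. Asymmetry is also necessary for (6), because an even attractor makes $x^{(K)}$ and $-x^{(K)}$ equally likely.

To handle sparse couplings and randomized algorithms, we replace each spin by a ferromagnetically linked pair, as in minor embedding (Choi, 2008):

$$J^{[b]}=\begin{pmatrix}J/2&J/2+bI\\J/2+bI&J/2\end{pmatrix}.$$

Suppose the absolute row sums of $J$ are at most $1$ and $b>1$. Aligning a misaligned pair lowers the energy, so the ground states of $J^{[b]}$ are the vectors $(s,s)$ with $s$ a ground state of $J$. An iteration still needs only one product with $J$.

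**Theorem 4.5.** *Fix $n$, $\delta\in(0,1)$ and a message-passing algorithm of size $S$. There are $b>1$ and a double well with $\alpha=3b$ such that the following holds whenever the absolute row sums of $J$ are at most $1$. Run (3) on $J^{[b]}$ from $(\xi,-\xi)$, with $\xi$ uniform on $[0,1]^n$. Under a suitable coupling, with probability at least $1-\delta$, the iteration reaches the fixed point $\lambda(s,s)$, where $s$ is the algorithm's output. The iteration count, working precision and cost of evaluating $\varphi$ are polynomial in $S$ and $\log(n/\delta)$.*

## 5 Rounding Guarantees

Proofs are in Appendix D.

**Spin glasses.** In the SK model, $J_{ii}=0$ and the $J_{ij}$ with $i<j$ are independent $N(0,1/n)$ variables. The ground-state energy per spin converges to $-P_*\approx-0.763$ (Talagrand, 2006).

**Theorem 5.1.** *For every $\varepsilon>0$ there are $\alpha$, $K$ and a deterministic double well, all independent of $n$, with the following property. Run (3) on the SK matrix from a uniform point of $[-1,1]^n$. With probability tending to one as $n\to\infty$, the iterates converge and*

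$$\mathcal E(\operatorname{sign}x^{(k)})\le(1-\varepsilon)\min_{s\in\{-1,1\}^n}\mathcal E(s)\qquad\text{for all }k>K.$$

This theorem uses the preprints of Lopatto (2026) and Chen (2026) to identify the value reached by message passing. Our other results do not.

**MAX-CUT.** Normalize the nonnegative edge weights so that $\sum_{i,j}W_{ij}=1$, and put $J=-W$. The cut defined by $s$ then has weight $\frac14(1+s^\top Js)$.

**Theorem 5.2.** *Fix $\varepsilon>0$. For every $n\ge2$ there are $b$ and a double well with $\alpha=3b$ such that the following holds on every weighted graph with $n$ vertices. Run (3) on $J^{[b]}$ from $(\xi,-\xi)$ for $\operatorname{polylog}(n)$ iterations. The signs of the first $n$ coordinates give a cut whose expected weight is at least $\alpha_{\rm GW}-\varepsilon$ times the maximum. With $m$ edges, the run costs $(m+n)\operatorname{polylog}(n)$ bit operations.*

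Each coordinate holds only $\operatorname{polylog}(n)$ bits, so $\varphi$ cannot collect the instance and solve it internally.

## 6 Conclusion

The DOCH template has one matrix product per step, one monotone nonlinearity, a fixed Hamiltonian and sign rounding. It can nevertheless reach the optimal guarantees on both standard benchmarks. Any proof that a cooling-free solver falls short there must use further restrictions on its attractor or shift.

Our wells are asymmetric and span many scales, and our shifts $\alpha$ are large. We make no claim about practical speed or about the quartic itself. It remains open whether the MAX-CUT guarantee is possible with one variable per vertex.

# Appendix

Appendix A treats convergence and the clock. Appendices B and C prove the two universality theorems. Appendix D derives the rounding guarantees.

## A Convergence and the Clock

### A.1 Proof of Proposition 3.1

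Put $\Delta=x^{(k+1)}-x^{(k)}$. Since $x^{(k+1)}$ minimizes $f(x)-\langle Ax^{(k)},x\rangle$,

$$\mathcal H(x^{(k)})-\mathcal H(x^{(k+1)})\ge\tfrac12\Delta^\top A\Delta\ge\tfrac12\|\Delta\|_2^2,\qquad-A\Delta\in\partial\mathcal H(x^{(k+1)}).$$

The function $\mathcal H$ is semialgebraic and continuous on its compact domain. For such functions, these sufficient-decrease and relative-error conditions imply convergence to a critical point (Attouch et al., 2013, Theorem 2.9). ∎

### A.2 Proof of Proposition 4.1

**Part 1.** Every term in (5) is nondecreasing and has the sign of $y$. Hence $|\varphi(y)|\ge\min(R|y|,\lambda)$, and $\varphi$ is a response with the stated saturation. Also $|\varphi^{-1}(t)|\le|t|/R<\alpha|t|$ for $0<|t|<\lambda$. So the attractor is a double well, and on the box

$$0\le f\le\frac{n\lambda^2}{2R}. \tag{8}$$

**Part 2.** Fix $k<K$. Evaluate the expression inside the clip in (5) at $r_ky$, and divide by $r_{k+1}$. Term $k$ becomes $\tilde\psi_k(y)$. Each earlier term has modulus at most $r_k/r_{k+1}\le1/R$. Each later term $j$ has modulus at most

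$$L|y|\,\frac{r_{j+1}/r_j}{r_{k+1}/r_k}\le\frac{L|y|}R,$$

and the linear term has modulus at most $|y|/R$. Clipping cannot increase the error, since $r_{k+1}\le\lambda$. Therefore

$$\big|\varphi(r_ky)/r_{k+1}-\tilde\psi_k(y)\big|\le KL(1+|y|)/R.$$

Let $\tilde u^{(k)}$ follow (4) with $\tilde\psi_k$ in place of $\psi_k$, and put $e_k=\|x^{(k)}/r_k-\tilde u^{(k)}\|_n$. Then

$$e_{k+1}\le2\alpha Le_k+\frac{KL}R\big(1+2\alpha(1+e_k)\big)\le4\alpha L\,(e_k+K/R).$$

So $e_K\le2(4\alpha L)^KK/R$. Likewise, $|\tilde\psi_k-\psi_k|\le2\ell$ gives $\|\tilde u^{(K)}-u^{(K)}\|_n\le2(4\alpha L)^K\ell$.

**Part 3.** We first show that $x^{(K+1)}$ is close to a vertex. The map $u^{(0)}\mapsto y=A\tilde u^{(K)}$ is injective and piecewise linear, and it does not depend on $R$. We have

$$\det A\ge1,\qquad\tilde\psi_k'(t)\ge\ell(2+|t|)^{-2},\qquad\|A\tilde u^{(k)}\|_1\le2\alpha n.$$

By the AM–GM inequality, its Jacobian determinant is at least $c_1^n$, where $c_1=(\ell/(2+2\alpha)^2)^K$. Thus $y$ has density at most $(2c_1)^{-n}$.

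Let $0<\theta,\nu\le1$. Consider the vectors with $\|y\|_1\le2\alpha n$ that have at least $\theta n$ coordinates in $[-\nu,\nu]$. Choose these coordinates and integrate $e^{2\alpha n-\|y\|_1}$. This bounds the volume of the set by $(4e^{2\alpha}\nu^\theta)^n$.

Take $\nu=2R^{-1/2}$. For fixed $\theta$ and large $R$, the set has probability at most $\eta^n$. Outside it, Markov's inequality shows that

$$|(Ax^{(K)})_i|\ge r_KR^{-1/2}=\lambda/R$$

for all but $\theta n+R(2\alpha e_K)^2n$ sites. Since $e_K=O(1/R)$, this number is at most $2\theta n$ for large $R$. With $s=\operatorname{sign}x^{(K+1)}$, Part 1 gives $\|x^{(K+1)}/\lambda-s\|_n^2\le2\theta$. Consequently

$$g(x^{(K+1)}/\lambda)\ge g(s)-2\alpha n\sqrt{2\theta}.$$

Now let $k\ge K+1$ and $s'=\operatorname{sign}x^{(k+1)}=\operatorname{sign}(Ax^{(k)})$. The point $\lambda s'$ maximizes $\langle Ax^{(k)},\cdot\rangle$ over the box. Convexity of $g$, descent and (8) give

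$$g(\lambda s')\ge g(x^{(k)})\ge-\mathcal H(x^{(k)})\ge-\mathcal H(x^{(K+1)})\ge g(x^{(K+1)})-\frac{n\lambda^2}{2R}.$$

On spin vectors $g=\alpha n/2-\mathcal E$. Hence

$$\mathcal E(s')\le\mathcal E(s)+2\alpha n\sqrt{2\theta}+n/(2R).$$

Choose $\theta$ small and then $R$ large. ∎

## B Universality on Diffuse Matrices

### B.1 Proof of Proposition 4.2

A *$t$-ordering* has one class for each prefix of length $t$. We identify it with a linear order on these prefixes.

*Claim.* Let $0\le j\le t$. If two $t$-orderings agree on every pair of prefixes that share their first $j$ letters, then each can be reached from the other.

We use induction on $j$. For $j=0$ the two orderings coincide. For $j\ge1$, group the prefixes into *blocks* according to their first $j-1$ letters. By induction, we may pass to any $t$-ordering with the same order inside each block. It remains to change these internal orders.

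Bubble sort does this by exchanging neighbours in a block on which the two given orderings disagree. Let $a$ immediately precede $a'$ in such a pair. Their $j$th letters differ, so we can choose $\sigma$ with $\sigma a^j>\sigma a'^j$.

The function $\hat G_j$ is constant on each block. Use the induction hypothesis to make the blocks contiguous and list them by nondecreasing $\sigma\hat G_j$. Merge $a$ with $a'$, and then apply the split $(j,\sigma)$, which is allowed. Now $a'$ precedes $a$. Every other class has a constant $j$th letter and is unaffected. This proves the claim.

The case $j=t$ says that all $t$-orderings can be reached from one another. If $t<T$, pass to one sorted by $\hat G_{t+1}$ and apply the split $(t+1,+1)$. The result is a $(t+1)$-ordering. Starting from $t=0$, we thus reach every linear order on $\Omega$. Merges then give every ordering. ∎

### B.2 Proof of Proposition 4.3

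Since $\|J\mathbf1\|_n\le1$, all but $\delta n/2$ sites satisfy $|(J\mathbf1)_i|\le\sqrt{2/\delta}$. Fix such a site, and let $v=\sum_lJ_{il}^2\in[c_0,1]$. The vector $(W_i^j)_j$ has the same mean and covariance as

$$Z_j=p_j(J\mathbf1)_i+\sqrt v\,B(p_j),$$

where $B$ is a Brownian bridge.

By Blumenthal's zero–one law, $B(p)/p$ is almost surely unbounded above and below along $p=2^{-k}$. So we can choose $p_1,\dots,p_q\le\delta$ such that, with probability at least $1-\delta/8$,

$$\max_j\frac{B(p_j)}{p_j}>\sqrt{\frac2{\delta c_0}},\qquad\min_j\frac{B(p_j)}{p_j}<-\sqrt{\frac2{\delta c_0}}.$$

On this event the $Z_j$ take both signs. Their variances are at least $c_0p_j(1-p_j)$. Hence for small $c$, all $|Z_j|\ge2c$ with probability at least $1-\delta/8$. These choices are uniform in the site and in $J$.

Finally, $(W_i^j)_j$ is a sum of independent vectors with $\sum_l|J_{il}|^3\le\tau$, and its covariance is bounded below. The multivariate Berry–Esseen theorem (Bentkus, 2005) says that its probability of lying in any convex set differs from the Gaussian probability by $O(\tau)$. The constant depends only on $c_0$ and the $p_j$. Responsiveness is a disjoint union of at most $2^q$ convex sets. For small $\tau$, the site is therefore responsive with probability at least $1-\delta/2$. ∎

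### B.3 Proof of Theorem 4.4

We construct a schedule and then apply Proposition 4.1. The constants $w,\delta,\gamma,h_*,\alpha$ below are chosen in that order. The first three are small and the last two are large.

**Step 1: quantizing the method.** Let $\omega_1,\dots,\omega_T$ be independent and uniform on $[0,1)$. Put $M=\lceil w^{-2}\rceil$ and

$$Q_t(h)=\operatorname{clip}_M\lfloor h/w+\omega_t\rfloor,\qquad\hat G_t(a)=G_t(wa^1,\dots,wa^{t-1}).$$

Define the word $a_i\in\Omega$ of site $i$ recursively by

$$m_i^t=\hat G_t(a_i),\qquad\hat h^t=Jm^t,\qquad a_i^t=Q_t(\hat h_i^t).$$

Since $\|\hat h^t\|_n\le1$, at most $w^2n$ sites have $|\hat h^t_i|>1/w$. All other sites satisfy $|wa_i^t-\hat h_i^t|\le w$. The maps $G_t$ are bounded and Lipschitz, so induction on $t$ gives

$$\|m^{T+1}-z\|_n\le Cw, \tag{9}$$

where $C$ depends only on the method. Also, $\hat h^t$ does not depend on $\omega_t$. Hence for every $\rho>0$,

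$$\mathbb P(\hat h_i^t\text{ is within }\rho\text{ of a jump of }Q_t)\le2\rho/w. \tag{10}$$

By Proposition 4.2, fix $N$ moves that lead to the ordering of $\Omega$ by the value of $\hat G_{T+1}$. They depend only on the method and $w$. Take $q,p_j,c,\tau$ from Proposition 4.3, define $P_j$ from $u^{(0)}$, and put $\zeta=\min(\delta,c/2)$.

**Step 2: rules.** A site with value $v$ and field $h=(Ju)_i$ passes $\alpha v+h$ to the next map. For large $\alpha$, this orders the pairs $(v,h)$ lexicographically.

Let $V\subset[-1,1]$ be finite and contain $0$. A *rule* is a map $\Gamma:V\times\mathbb R\to[-1,1]$ that takes finitely many values, is lexicographically nondecreasing, and has $\Gamma(0,0)=0$. Suppose that its jumps lie in $[-h_*+1,h_*-1]$ and that the gaps of $V$ are at least $3h_*/\alpha$. Prescribe $\psi(0)=0$ and

$$\psi(\alpha v+h)=\Gamma(v,h)$$

whenever $|h|\le h_*$ and $h$ is at distance at least $\zeta$ from the jumps of $\Gamma(v,\cdot)$. Interpolate linearly and extend by constants. The result is nondecreasing and $(2/\zeta)$-Lipschitz. It therefore suffices to describe the schedule by rules.

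**Step 3: the program.** At each time we maintain a set $V$ as above. Its $q$ largest elements are positive and belong, in increasing order, to the *bands*

$$P_1\setminus P_2,\ \dots,\ P_{q-1}\setminus P_q,\ P_q.$$

Every rule sends the value of a band to the next value of that band, regardless of the field. It sends non-band values to non-band values. The other nonzero elements of $V$ belong to the classes of the current ordering, in increasing order. We use three operations.

*Relabel.* A rule that ignores the field can assign any new values with the same order and signs. It can also merge consecutive classes of the same sign.

*Transport.* To make the lowest positive class negative, first send its value to $0$. Reserve for it a negative value $v_*$ above all other negative values. Then, for $j=1,\dots,q$, take two steps:

- Relabel so that the bands contained in $P_j$ have values in $[1-\gamma,1]$ and all other values lie in $[-\gamma,\gamma]$.
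- Apply the rule that sends $(0,h)$ to the current $v_*$ when $h<-c$, and otherwise keeps the value unchanged.

The highest negative class is made positive in the same way, using $v_*>0$ and $h>c$. By transports and a relabeling, we can give the classes any increasing nonzero values in $(-3/4,3/4)$, with band values in $[3/4,1]$. In particular, every merge can be carried out.

*Split $(t,\sigma)$.* Give the classes increasing nonzero values within $\gamma$ of $\sigma\hat G_t/2$. This is possible because the split is allowed. Then apply a rule that sends a site with field $h$ to the subclass with letter $a^t=Q_t(2\sigma h)$. A letter absent from the class is sent to an adjacent subclass. Subclasses keep the sign of their class, and $0$ stays at $0$. This is a rule because $\sigma Q_t(2\sigma h)$ is nondecreasing in $h$.

The first map $\psi_0$ compares $(Au^{(0)})_i/\alpha$ with the cut points $0,1-2p_1,\dots,1-2p_q$. It assigns the value $-1/2$, the value $1/2$, or the appropriate band value. We interpolate linearly within $\zeta$ of each jump.

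The program transports the initial negative class and merges it with the positive one. It then performs the $N$ moves. Finally, it gives the classes values within $\gamma$ of $\hat G_{T+1}/2$.

The number $K$ of steps is bounded in terms of $N,|\Omega|,q$. The value sets do not depend on $\omega$, $J$, $h_*$ or $\alpha$. So the conditions of Step 2 hold once $h_*$ and then $\alpha$ are large.

**Step 4: transports succeed.** Let $D$ consist of the sites that start within $2h_*/\alpha$ of a cut point, or whose field exceeds $h_*$ in modulus at some step. Always $\|Ju^{(k)}\|_n\le1$, so

$$\mathbb E|D|/n\le d:=2(q+1)h_*/\alpha+K/h_*^2.$$

After the first step, every band site outside $D$ holds exactly its band value. Every other site outside $D$ stays between the smallest and largest non-band values. This follows by induction from the monotonicity of $\psi_k$, even for a site that has made errors.

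Consequently, when a transport tests the field with index $j$, we have $|u_i-\mathbf1_{P_j}(i)|\le\gamma$ for *all* $i\notin D$. Thus

$$\|Ju-W^j\|_n^2\le\gamma^2+4|D|/n.$$

Let $S_0$ consist of $P_1$, $D$, the unresponsive sites, and the sites whose field differs from $W^j_i$ by more than $c/2$ in some such test. Then

$$\mathbb E|S_0|/n\le2\delta+d+4K(\gamma^2+4d)/c^2\le3\delta,$$

provided $\gamma\le\delta$ is small and $h_*$ and $\alpha$ are large.

In each transport, a site outside $S_0$ sees fields of both signs, all of modulus at least $3c/2$. These fields are at distance at least $\zeta$ from $\pm c$. So if the site holds its intended value before the transport, it also does afterwards.

**Step 5: splits succeed.** Let $S_j$ consist of $S_0$ and the sites that fail to hold their intended value after one of the first $j$ moves. Put $\epsilon_j=\mathbb E|S_j|/n$. Outside $S_0$, a first error can occur only when a split reads the field.

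If move $j+1$ is the split $(t,\sigma)$, then at that moment

$$\|Ju-\sigma\hat h^t/2\|_n^2\le\|u-\sigma m^t/2\|_n^2\le\gamma^2+4|S_j|/n.$$

Let $\rho\ge\zeta$. A site outside $S_j$ reads its true letter if its field error is at most $\rho$ and $\hat h_i^t$ is more than $4\rho$ from the jumps of $Q_t$. By (10) and Markov's inequality,

$$\epsilon_{j+1}\le\epsilon_j+8\rho/w+(\gamma^2+4\epsilon_j)/\rho^2.$$

Define $\bar\epsilon_0=3\delta$ and $\bar\epsilon_{j+1}=(6+8/w)\bar\epsilon_j^{1/3}$. Since $N$ and $w$ were fixed before $\delta$, we have $\bar\epsilon_N\to0$ as $\delta\to0$. For small $\delta$, the choice $\rho=\bar\epsilon_j^{1/3}$ shows inductively that $\epsilon_j\le\bar\epsilon_j$. Hence

$$\mathbb E\|u^{(K)}-m^{T+1}/2\|_n^2\le\gamma^2+4\bar\epsilon_N. \tag{11}$$

**Step 6: conclusion.** Apply Proposition 4.1 with $L=2/\zeta$ and $\eta=\varepsilon/2$, taking $\ell$ small and then $R$ large. These choices do not depend on $\omega$. Put $r=r_K/2$. Then (9), (11) and Part 2 give (6).

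For (7), put $y=Ax^{(K)}/(\alpha r)$ and $s=\operatorname{sign}y=\operatorname{sign}x^{(K+1)}$. We have $s_iz_i\ge|z_i|-2|y_i-z_i|$ and $|z_i|\ge z_i^2$. Therefore

$$\|s-z\|_n^2\le1-\|z\|_n^2+4\|y-z\|_n\le1-\|z\|_n^2+8\|x^{(K)}/r-z\|_n+4/\alpha.$$

Also $|\mathcal E(s)-\mathcal E(z)|\le n\|s-z\|_n$. We may have taken $\alpha\ge16/\varepsilon^2$, and Part 3 then gives (7). ∎

## C Universality with Linked Pairs

### C.1 Proof of Theorem 4.5

Write the state as $(u^+,u^-)$ and put $\bar u=(u^++u^-)/2$. With $\alpha=3b$, the next map receives

$$y^\pm=3bu^\pm+bu^\mp+J\bar u. \tag{12}$$

We store memory in the difference of a pair, which $J$ does not see. We first build a schedule without the restriction to $[-1,1]$. Each map is prescribed at $0$ and on certain intervals, interpolated linearly, and extended by constants.

**Seeds.** Let $\zeta$ be the largest power of two not exceeding $\delta/(8n(T+1))$. Extend each site's random string by the truncations $\hat\theta_{it}$ of $\theta_{it}$ to multiples of $\zeta$. Let the extended string have $S'$ bits, and take them to be the first binary digits of $\xi_i$. With probability at least $1-\delta$, both of the following hold:

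- Every $2^{S'}\xi_i$ is more than $\zeta$ from an integer.
- In the algorithm's run, every $2^p(Jm)_i+\theta_{it}$ is more than $3\zeta$ from an integer.

We work on this event.

Encode a site's history by a positive integer $\rho$, initially $1+\lfloor2^{S'}\xi_i\rfloor$. A reading $k\in[-2^p,2^p]$ changes the code to

$$\rho'=(2^{p+1}+1)\rho+k+2^p.$$

Before each round the pair will hold

$$u^\pm=\pm10\rho+m(\rho), \tag{13}$$

where $m(\rho)$ is the message of that round. Initially $y^\pm=\pm2b\xi_i$. So a nondecreasing first map, prescribed where $2^{S'}\xi_i$ is at least $\zeta$ from an integer, produces (13).

**One round takes two steps.** Put $h=(Jm)_i\in[-1,1]$. By (12) and (13),

$$y^\pm=b(\pm20\rho+4m)+h.$$

These inputs lie in disjoint intervals, ordered as $\pm\rho$. Hence a nondecreasing map can produce

$$u^+=10\rho-m+\frac h{2b},\qquad u^-=-10\rho-m.$$

The next inputs are

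$$y^\pm=b(\pm20\rho-4m)\pm\frac h2+e,\qquad e=\frac{(J^2m)_i}{4b},\qquad|e|\le\frac1{4b}.$$

On the interval of radius $1$ around $b(\pm20\rho-4m)$, define

$$h'=\pm2\big(y-b(\pm20\rho-4m)\big),\qquad k=\operatorname{clip}_{2^p}\lfloor2^ph'+\hat\theta_{it}\rfloor.$$

Prescribe the output $\pm10\rho'+m(\rho')$, using the next round's message, wherever $2^ph'+\hat\theta_{it}$ is at least $\zeta$ from an integer.

This map is nondecreasing. Indeed, $\rho'$ is nondecreasing in $y$ for $y>0$ and nonincreasing for $y<0$, and the spacing $10$ exceeds the range of the messages. If $b\ge2^p/\zeta$, then $2^p|h'-h|\le\zeta$. Both members of the pair then land in the prescribed region and obtain the algorithm's reading. This restores (13).

**Aligning the pairs.** After the last round, take the output spin $s_i$ as the message. Let $\rho_*$ be the largest code, and put $U=10\rho_*+2$. Apply $y\mapsto\operatorname{clip}_U(y/(4b))$ for $k_0=\lceil\log_2(100\rho_*)\rceil$ steps.

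By (12), each step halves $u^+-u^-$ and multiplies $\bar u$ by $I+J/(4b)$. If $b\ge5k_0$, the clip is inactive, and every coordinate of $u^\pm$ ends within $0.2$ of $s_i$.

**Removing the schedule.** Divide all states after the initial one by $U$. This gives a schedule in the sense of Section 4. Its length $K$ and the logarithms of $b$, $U$ and $L$ are polynomial in $S$ and $\log(n/\delta)$.

Apply Proposition 4.1 with $\ell=1/R$. Choose $R\ge U^2$ to be a power of four with

$$2\sqrt{2n}\,(4\alpha L)^K(K+1)/R\le0.1/U.$$

Every coordinate of $Ux^{(K)}/r_K$ is then within $0.3$ of $s_i$. By (12), the corresponding coordinate of $Ax^{(K)}$ has sign $s_i$ and modulus at least

$$(2.8b-1.3)\,r_K/U\ge\lambda/R.$$

Thus $x^{(K+1)}=\lambda(s,s)$. This point is fixed, since its inputs have the same signs and modulus at least $(4b-1)\lambda$.

The numbers $R$ and $r_k$ have polynomially many bits. To evaluate a map $\psi_k$, we locate the neighbouring prescribed intervals by division and run the site's rule on $O(1)$ codes. So (5) can be evaluated at polynomial cost. Over $K+1$ iterations, rounding errors grow by a factor whose logarithm is polynomial. Polynomial precision therefore gives the same signs. ∎

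## D Rounding Guarantees

### D.1 Proof of Theorem 5.1

We use two known facts. They are stated for matrices with a Gaussian diagonal. Removing that diagonal changes $J$ by $o(1)$ in operator norm, which affects neither fact.

**Fact 1** (state evolution: Montanari, 2019, Proposition 2.1, with the change of variables of Montanari & Wu, 2022, Lemma 4.1). Consider a fixed number of steps that alternate multiplication by $J$ with Lipschitz componentwise functions of earlier vectors. Let the initial vector be independent of $J$, with bounded i.i.d. entries. Then empirical averages of quadratic functions of the resulting vectors converge in probability to constants.

**Fact 2** (Montanari, 2019, Theorem 3 and Section 3). For every $\varepsilon'>0$ there is an approximate message passing (AMP) iteration $v^0,v^1,\dots$, started from a Gaussian vector, with the following properties. Its messages are

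$$F_k=\chi_k(v^0,\dots,v^{k-1})\operatorname{clip}_B(v^k),$$

with $\chi_k$ bounded and Lipschitz. Its output $z$ is a fixed multiple of a finite sum $\sum_{k\ge1}F_k$, clipped to $[-1,1]$. With probability tending to one,

$$\mathcal E(z)/n\le-P_*+\varepsilon',\qquad\|z\|_n^2\ge1-\varepsilon'.$$

Montanari assumes that the Parisi measure has support $[0,q_\beta]$ at all large inverse temperatures $\beta$. This is Theorem 1.1 of Lopatto (2026). The limit of $\|z\|_n^2$ can be made arbitrarily close to $q_\beta$, and $q_\beta\to1$ (Chen, 2026).

**Removing the random start.** Prepend one AMP step whose message is $\mathbf1$, so that $v^0=J\mathbf1$. By state evolution, $v^0$ is asymptotically standard Gaussian, and its limiting covariance with $v^{k+1}$ is the mean of $F_k$.

Inductively, the limit of $v^k$ is symmetric and independent of its predecessors, so this mean is zero. The additional Onsager coefficient is the mean of $\partial F_k/\partial v^0$, which vanishes for $k\ge1$ for the same reason. The joint limiting law of $(F_k,JF_k)_{k\ge1}$ is therefore unchanged, and so is the conclusion of Fact 2.

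Replace the Onsager coefficients by their limits and rescale the bounded messages. This gives a first-order method for $J/3$ in the sense of Section 3.2.

**Fixing the well.** For every $\tau>0$, the matrix $J/3$ is $(1/10,\tau)$-diffuse with probability tending to one. Apply Theorem 4.4 with accuracy $\varepsilon'$.

For each fixed $\omega$, apply Fact 1 jointly to (3) and the method. It shows that $\|x^{(K)}/r-z\|_n^2$ converges in probability to a constant $e(\omega)$. This quantity is at most $(\lambda/r+1)^2$, so (6) and bounded convergence give $\mathbb E\,e(\omega)\le\varepsilon'$. Fix $\omega$ with $e(\omega)\le\varepsilon'$.

By (7), with probability tending to one, all $k>K$ satisfy

$$\frac{\mathcal E(\operatorname{sign}x^{(k)})}n\le-P_*+4\varepsilon'+3\big(\varepsilon'+9\sqrt{\varepsilon'}\big)^{1/2},$$

where the energy is that of $J$. Take $\varepsilon'$ small. The iteration with data $(J/3,\alpha,\varphi)$ equals the iteration with data $(J,3\alpha,\varphi(\cdot/3))$, whose attractor is again a double well. Convergence follows from Proposition 3.1. ∎

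### D.2 Proof of Theorem 5.2

By Theorem 4.5, it suffices to give a message-passing algorithm of size $\operatorname{polylog}(n)$. We use the matrix-exponential approach of Arora & Kale (2007). The Golden–Thompson step and the Gaussian estimates follow Lindsey (2023). We include the analysis because our model allows no global sums.

**The algorithm.** Fix a small $\eta\le1/6$, and let $d_i=\sum_jW_{ij}$. From one reading of $J\mathbf1$, site $i$ obtains a number $\pi_i\in[d_i+\eta/n,\ d_i+2\eta/n]$. Thus $\sum_i\pi_i\le2$. With $\Pi=\operatorname{diag}(\pi)$, the matrix $C=\Pi^{-1/2}J\Pi^{-1/2}$ has norm at most $1$. Put

$$\beta=\lceil\eta^{-1}\log n\rceil,\qquad N=\lceil\beta/\eta^2\rceil,\qquad Y=\exp\big(\beta(C-\operatorname{diag}\nu)\big).$$

Start with $\nu_i=2$ and run $N$ stages. In each stage, estimate $Y_{ii}$ by an average $\hat Y_{ii}$ of $(Y^{1/2}\varsigma)_i^2$ over $O(\eta^{-2}\log(nN/\eta))$ fresh standard Gaussian vectors $\varsigma$. Then add $\eta\sigma_i/\beta$ to $\nu_i$, where $\sigma_i=\operatorname{sign}(\hat Y_{ii}-\pi_i)$.

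Let $Y_1,\dots,Y_N$ be the matrices used. Output $\operatorname{sign}\big(\sum_tY_t^{1/2}\varsigma_t\big)$, again with fresh Gaussian vectors.

With probability at least $1-\eta$, all estimates have relative error at most $\eta$. We assume this from now on.

**The diagonal approaches $\pi$.** Let

$$e=\sum_i|Y_{ii}-\pi_i|,\qquad\Psi=\operatorname{Tr}Y+\beta\sum_i\pi_i\nu_i.$$

Then $\operatorname{Tr}Y\le e+2$ and $\sigma_i(Y_{ii}-\pi_i)\ge|Y_{ii}-\pi_i|-2\eta Y_{ii}$. By the Golden–Thompson inequality, the next trace is at most $\sum_iY_{ii}\exp(-\eta\sigma_i)$. One stage therefore changes $\Psi$ by at most

$$-\eta e+3\eta^2\operatorname{Tr}Y\le-\eta e/2+6\eta^2.$$

Initially $\Psi\le5\beta$. Jensen's inequality gives $Y_{ii}\ge\exp(-\beta\nu_i)$, so always $\Psi\ge\sum_i\pi_i(1-\log\pi_i)\ge0$. Summing over the stages, the average of $e$ is at most $22\eta$.

**The objective is nearly optimal.** Let $Y\succeq0$ have positive diagonal, correlation matrix $X$, and diagonal error $e$ as above. Write $X$ as the Gram matrix of unit vectors. Scaling these vectors by $\sqrt{Y_{ii}}$ or by $\sqrt{\pi_i}$ gives two arrays at Frobenius distance at most $\sqrt e$. Since $\|C\|\le1$,

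$$|\langle C,Y\rangle-\langle J,X\rangle|\le\sqrt e\,\big(\sqrt{\operatorname{Tr}Y}+\sqrt2\big)\le e+3\sqrt e. \tag{14}$$

Let $s^*$ be an optimal cut. For a stage matrix $Y$ with trace $\vartheta$, put $Y'=vv^\top$, where $v_i=\sqrt{Y_{ii}}\,s_i^*$. Then

$$\langle C-\operatorname{diag}\nu,Y'\rangle\le\frac{\vartheta\log\vartheta}\beta,\qquad\langle C-\operatorname{diag}\nu,Y\rangle=\frac{\operatorname{Tr}(Y\log Y)}\beta\ge\frac{\vartheta\log(\vartheta/n)}\beta.$$

The two matrices have the same diagonal, so $\langle C,Y\rangle\ge\langle C,Y'\rangle-\eta(e+2)$. Apply (14) to each $Y'$ and average over the stages. Then apply (14) to $\bar Y=N^{-1}\sum_tY_t$, whose diagonal error is at most $22\eta$. Its correlation matrix $\bar X$ satisfies

$$\langle J,\bar X\rangle\ge s^{*\top}Js^*-O(\sqrt\eta).$$

The output is the sign of a Gaussian vector with correlation matrix $\bar X$. By Goemans & Williamson (1995), its expected cut weight is at least $\alpha_{\rm GW}(1+\langle J,\bar X\rangle)/4$. The maximum cut has weight at least $1/4$, so the ratio is at least $\alpha_{\rm GW}-O(\sqrt\eta)$.

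**Size.** Always $|\nu_i|=O(1/\eta)$. Hence the exponent of $Y$ has norm $O_\eta(\log n)$, and $Y_{ii}\ge n^{-O_\eta(1)}$. Compute each $Y^{1/2}\varsigma$ by a Taylor polynomial of degree $O_\eta(\log n)$, scaling the messages by a fixed power of $n$. Use $O_\eta(\log n)$ bits for readings and Gaussian samples.

Outside an event of probability $O(\eta)$, all errors are then at most $(\eta/n)^2\min_i\sqrt{Y_{ii}}$. Such errors can be absorbed in the accuracy of the estimates, and they change each output sign with probability $O(\eta)$. The algorithm has $O_\eta(\log^3n)$ rounds and polylogarithmic size. Apply Theorem 4.5 with $\delta=\eta$, and take $\eta$ to be a small multiple of $\varepsilon^2$. ∎
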